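\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\V{\mathcal{V}}
\def\d{\mathrm{d}}
\def\eop{\hbox{}\nobreak\hfill\vrule width 2mm height 1.8mm depth 0mm\par\goodbreak\smallskip}

\title{A mixed relaxed singular maximum principle without moment conditions for positively spanning singular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove a first order maximum principle for mixed relaxed-singular control of nonlinear stochastic differential equations with random coefficients. The data are continuously differentiable in the state and pathwise locally integrable. The directions and prices of the singular control are continuous and independent of the state. If these directions positively span the state space, then no growth, global Lipschitz or moment condition is needed beyond finiteness of the optimal cost. It is enough to span the space of an autonomous component, provided the data have bounded derivatives in the other variables. For constant directions the spanning condition cannot be weakened. If that component is instead linear and decoupled and the costs are Lipschitz, a first moment of its fundamental solution along the optimal control suffices, and this too is sharp. We apply the results to investment and consumption with a continuum of bonds and transaction costs.
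\end{abstract}

\section{Introduction}
Our aim is to find out how much integrability the maximum principle requires when a relaxed control is combined with a singular one. The answer depends on the directions in which the singular control can move the state.

\medskip\noindent The question is motivated by the portfolio problem of Andersson \cite{A}. An investor holds the amount $x_t$ in bonds and $y_t$ in a stock, where
\begin{equation}\label{market}
\begin{aligned}
\d x_t&=x_t\big(r^0_t-v_t(q_t)\Theta_t-c_t\big)\d t+x_tv_t(q_t)\d B^x_t+(1-K_1)\d\xi^x_t-\d\xi^y_t,\\
\d y_t&=\lambda_ty_t\d t+\vartheta_ty_t\d B^y_t-\d\xi^x_t+(1-K_2)\d\xi^y_t.
\end{aligned}
\end{equation}
The probability measure $q_t$ distributes the bond holdings over maturities, $c_t$ is the rate of consumption, and $\xi^x,\xi^y$ are the cumulative transfers between the accounts. The short rate $r^0$ and the market price of risk $\Theta$ are unbounded in common models. The treatment in \cite{A} asks for exponential moments of every order of the integrated growth rate, a bounded volatility $v$, and bounded costs with bounded derivatives. Note, however, that a small error in the bond account can be removed at any time by a small transfer. It should therefore not matter how fast the error would have grown if left alone.

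\medskip\noindent We make this precise for the system
\begin{align*}
\d z_t=b(t,z_t,\mu_t)\d t+\sigma(t,z_t,\mu_t)\d B_t+G_t\d\xi_t,\qquad z=(x,y),
\end{align*}
with cost
\begin{align*}
J(\mu,\xi)=\E\left(\int_0^Th(t,z_t,\mu_t)\d t+\int_0^Tk_t\cdot\d\xi_t+g(z_T)\right).
\end{align*}
The dimensions are arbitrary and the filtration need not be Brownian. The data are random, continuously differentiable in $z$ and pathwise locally integrable, $G$ and $k$ are continuous, and $g$ is $\F_{T-}$-measurable. As in \cite{A}, the equation for $x$ does not involve $y$, and the derivatives in $y$ are bounded. The component $y$ may be absent.

\medskip\noindent There are two main results. Theorem \ref{main} gives the maximum principle at every optimal control with finite cost, under either of the following hypotheses.
\begin{itemize}
\item[(a)] The nonnegative combinations of the columns of $G^x_t$, the $x$-part of $G_t$, fill the $x$-space. Then the dependence of the data on $x$ is subject to no growth, global Lipschitz or moment condition. This covers (\ref{market}) with bounded $\lambda$ and $\vartheta$.
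\item[(b)] The equation for $x$ is linear, $x$ does not enter the equation for $y$, the costs are Lipschitz, and the fundamental solution $\Phi^x$ along the optimal control satisfies $\E(|\Phi^x_T|+\int_0^T|\Phi^x_t|\d t)<\infty$. This contains the maximum principle of \cite{A}; see Remark \ref{compare}.
\end{itemize}
If $\sigma$ is not controlled, optimality among strict controls is enough. Theorem \ref{sharp} is a converse. For every constant matrix that does not positively span, and every law on $[1,\infty)$ with infinite mean, the principle fails for a linear system with bounded smooth dependence of the cost on the state, in which the maximal amplification of the flow has that law.

\medskip\noindent Maximum principles with singular controls go back to Cadenillas and Haussmann \cite{CH}, for linear systems with bounded random coefficients. Nonlinear Lipschitz systems are treated in \cite{BM}, following Peng \cite{Pe}, and relaxed controls in \cite{BDM,Ba}. Hu, Liu and Tang \cite{HLT} have recently obtained a second order principle in Hilbert space with a state-dependent singular coefficient. They assume coercivity, globally Lipschitz nonlinearities and conditional exponential moments of the singular control. For regular controls, boundedness of the derivatives has been replaced by other global conditions, such as exponential moments \cite{AD}, dissipativity \cite{Or}, or BMO bounds in forward-backward systems \cite{HJX}. We know of no earlier principle for nonlinear SDEs with singular controls that dispenses with all such conditions. We do not treat second order conditions, state-dependent $G$, or the existence of optimal controls.

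\medskip\noindent In case (a) the conditional expectation that usually defines the adjoint process need not exist. When it exists, it may give the wrong process (Example \ref{bessel}). We therefore construct the adjoint process from optimality. A perturbation is stopped before the data become large and is then undone by the singular control. A minimax argument yields a multiplier up to the stopping time, and the sign condition for the singular control bounds these multipliers uniformly. Passing to the limit in truncated problems is an idea from infinite horizon control, due to Halkin \cite{Ha}; see also \cite{AV}. The convex perturbation and the use of the fundamental solution are as in \cite{A}, and the test variations for the pointwise conditions follow \cite{CH}. For concave utility maximization, a related local martingale multiplier was found by convex duality in \cite{CSY}.

\medskip\noindent Section \ref{formulation} states the problem and the assumptions. Section \ref{recovery} constructs the controls that undo a perturbation. The maximum principle and its converse are proved in Section \ref{necessary}. Section \ref{finance} returns to (\ref{market}) and adds a solvency constraint.

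\section{Formulation of the problem}\label{formulation}
We work on $[0,T]$ and on a filtered probability space $(\Omega,\F,\F_t,\P)$ that satisfies the usual conditions, has trivial $\F_0$, and carries a $d$-dimensional $\F_t$-Brownian motion $B$. Stopping times take values in $[0,T]$, and first passage times are capped at $T$. The action space $U$ is a compact metric space, $\cO\subset\R^N$ is open, and $z_0\in\cO$. Matrices carry the Euclidean norm, and $K$ denotes a constant that may change from line to line.

\medskip\noindent A \emph{relaxed control} is a progressively measurable process $\mu$ with values in the set $\mathcal P(U)$ of probability measures on $U$. It is \emph{strict} if its values are Dirac measures. We write $f(\mu_t)=\int_Uf(u)\mu_t(\d u)$. A \emph{singular control} is an adapted, left continuous, $\R^m$-valued process $\xi$ with nondecreasing components and $\xi_0=0$. An integral $\int_s^t\cdots\d\xi$ extends over $[s,t)$. The state equation is
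\begin{align}\label{state}
z_t=z_0+\int_0^tb(s,z_s,\mu_s)\d s+\sum_{j=1}^d\int_0^t\sigma^j(s,z_s,\mu_s)\d B^j_s+\int_0^tG_s\d\xi_s.
\end{align}
As in \cite{A}, it is $\sigma$ itself that is averaged by $\mu$. A solution must stay in $\cO$ together with its right limits, so almost every path has compact closure in $\cO$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A.1)] The functions $b,\sigma^j$, with values in $\R^N$, and $h$, with values in $\R$, are defined on $[0,T]\times\cO\times U\times\Omega$. They are progressively measurable for fixed $(z,u)$ and differentiable in $z$. They and their $z$-derivatives are continuous in $(z,u)$. For every compact $Q\subset\cO$ the process
\begin{align*}
\Lambda^Q_t=\sup_{z\in Q,\,u\in U}\big(|b|+|b_z|+|\sigma|^2+|\sigma_z|^2+|h|+|h_z|\big)(t,z,u)
\end{align*}
satisfies $\int_0^T\Lambda^Q_t\d t<\infty$ a.s.
\item[(A.2)] The processes $G$, with values in $\R^{N\times m}$, and $k$, with values in $\R^m$, are continuous and adapted. The function $g(z,\omega)$ is $\F_{T-}$-measurable in $\omega$ and continuously differentiable in $z\in\cO$.
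\end{itemize}
No expectation occurs in (A.1)--(A.2). In a Brownian filtration $\F_{T-}=\F_T$. The cost incurred from a stopping time $\rho$ onwards is
\begin{align*}
C_\rho(\mu,\xi,z)=\int_\rho^Th(t,z_t,\mu_t)\d t+\int_\rho^Tk_t\cdot\d\xi_t+g(z_T).
\end{align*}

\begin{definition}\label{optimal}
A pair $(\mu,\xi)$ is \emph{admissible} if \textnormal{(\ref{state})} has a solution $z$ on $[0,T]$, necessarily unique, and $\E\, C_0(\mu,\xi,z)^+<\infty$. Its cost is $J(\mu,\xi)=\E\, C_0(\mu,\xi,z)$. It is \emph{optimal} if $J(\mu,\xi)$ is finite and $J(\mu,\xi)\le J(\mu',\xi')$ for every admissible pair such that
\begin{align}\label{competitor}
|\xi'_T|\le K(1+|\xi_T|)\quad\text{for some constant }K.
\end{align}
If $\sigma$ does not depend on $u$ and $\mu$ is strict, we ask this only for strict $\mu'$, and speak of the \emph{strict case}.
\end{definition}

\noindent Because of (\ref{competitor}), the definition also covers controls that are optimal within a class defined by finiteness of moments of $\xi_T$, as in \cite{A}.

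\medskip\noindent From now on $(\mu,\xi)$ is an optimal pair with state $z$. We abbreviate $b_z(t)=b_z(t,z_t,\mu_t)$, and likewise for $\sigma^j_z$ and $h_z$. The fundamental solution
\begin{align*}
\d\Phi_t=b_z(t)\Phi_t\d t+\sum_j\sigma^j_z(t)\Phi_t\d B^j_t,\qquad\Phi_0=\mathrm{Id},
\end{align*}
is continuous and invertible by (A.1). The main theorem uses (A.3) and \emph{one} of (A.4) and (A.5) below. Superscripts $x,y$ denote the corresponding rows of $b,\sigma,G$, and $\Phi^x,\Phi^y$ are the diagonal blocks of $\Phi$.
\begin{itemize}
\item[(A.3)] We have $z=(x,y)\in\cO=\R^{n_1}\times\R^{n_2}$, with $n_1\ge1$ and $n_2\ge0$. The functions $b^x,\sigma^x$ do not depend on $y$. The $y$-derivatives of $b^y,\sigma^y,h,g$ are bounded by a constant.
\item[(A.4)] Almost surely, $G^x_t\R^m_+=\R^{n_1}$ for all $t\in[0,T]$.
\item[(A.5)] The functions $b^x,\sigma^x$ are affine in $x$, the functions $b^y,\sigma^y$ do not depend on $x$, the derivatives $h_x,g_x$ are bounded by a constant, and
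\begin{align}\label{moment}
\E\left(|\Phi^x_T|+\int_0^T|\Phi^x_t|\d t\right)<\infty.
\end{align}
\end{itemize}
For $n_2=0$, assumption (A.3) only says that $\cO=\R^N$.

\section{Existence of a recovering control}\label{recovery}
Suppose that the state is displaced slightly from $z$ at a stopping time. In this section we show that the singular control can be continued so that the extra cost is at most proportional to the displacement.

\begin{definition}\label{gauge}
A progressively measurable $\R^{N\times N}$-valued process $S$ is a \emph{gauge} if for every $\varepsilon>0$ there are a stopping time $\tau$ and a number $r>0$ such that $\P(\tau<T)\le\varepsilon$, $\E\sup_{t\le\tau}|S_t|<\infty$, and the following holds.

Let $\rho\le\tau$ be a stopping time, and let $\delta$ be $\F_\rho$-measurable with $|\delta|\le r$ and $\delta=0$ on $\{\rho=T\}$. Then there is a singular control $\xi'$ satisfying \textnormal{(\ref{competitor})} such that the state equation on $[\rho,T]$, with control $(\mu,\xi')$ and $z'_\rho=z_\rho+\delta$, has a solution $z'$, and
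\begin{align*}
D=C_\rho(\mu,\xi',z')-C_\rho(\mu,\xi,z)\quad\text{satisfies}\quad\E D^+\le\E|S_\rho\delta|.
\end{align*}
\end{definition}

\noindent For a matrix $F\in\R^{n_1\times m}$ put $\gamma(F)=\min_{|w|=1}\max_i(F^\top w)_i$. This is a continuous function of $F$.

\begin{lem}\label{span}
If $F\R^m_+=\R^{n_1}$, then $\gamma(F)>0$. For such $F$ and $w\in\R^{n_1}$ there is $a(F,w)\in\R^m_+$, Borel in $(F,w)$, with $Fa(F,w)=w$ and $|a(F,w)|\le|w|/\gamma(F)$.
\end{lem}
\noindent\textbf{Proof.}
A unit vector $w=Fa$ with $a\ge0$ satisfies $a\cdot F^\top w=1$, so $F^\top w$ has a positive component. By compactness $\gamma(F)>0$. The convex hull of the columns of $F$ has support function $\max_i(F^\top w)_i$, and hence contains the ball of radius $\gamma(F)$ about the origin. Thus $Fa=w$ has a solution $a\ge0$ with $\sum_ia_i\le|w|/\gamma(F)$. Let $a(F,w)$ be the nonnegative solution of least norm. It is the limit, as $l\to\infty$, of the minimizers of $|a|^2+l|Fa-w|^2$ over $\R^m_+$, and these are continuous in $(F,w)$.
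\eop

\begin{theo}\label{gaugeexists}
Assume \textnormal{(A.1)--(A.3)}, and let $K$ be large enough. Under \textnormal{(A.4)} a gauge is given by
\begin{align}\label{S1}
S_t=K\begin{pmatrix}\beta_t\,\mathrm{Id}&0\\0&\mathrm{Id}\end{pmatrix},\qquad\beta_t=\frac{|k_t|+|G_t|}{\gamma(G^x_t)}.
\end{align}
Under \textnormal{(A.5)} a gauge is given by
\begin{align}\label{S2}
S_t=\Gamma_t\Phi_t^{-1},\qquad\Gamma_t=K\,\E\left(|\Phi^x_T|+\int_0^T|\Phi^x_s|\d s\,\Big|\,\F_t\right)+K|\Phi^y_t|,
\end{align}
and the c\`adl\`ag process $\Gamma$ is of class \textnormal{(D)}.
\end{theo}
\noindent\textbf{Proof.}
Restart the equation for $y$ just after $\rho$ from $y_{\rho+}+w$, where $w$ is $\F_\rho$-measurable, keeping $x$, $\mu$ and $\d\xi$ unchanged. By (A.3), the difference $y'-y$ satisfies an equation whose coefficients are uniformly Lipschitz and vanish at zero. Hence $y'$ exists and
\begin{align}\label{yest}
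\E\Big(\sup_{\rho<t\le T}|y'_t-y_t|\,\Big|\,\F_\rho\Big)\le K|w|.
\end{align}

\medskip\noindent Assume (A.4). Put $a=a(G^x_\rho,-\delta^x)$ and $\xi'=\xi+a\I_{(\rho,T]}$. Then $x'=x$ on $(\rho,T]$, and (\ref{yest}) applies with $w=\delta^y+G^y_\rho a$. Since $h_y$ and $g_y$ are bounded,
\begin{align*}
\E(D^+|\F_\rho)\le|k_\rho||a|+K\big(|\delta^y|+|G_\rho||a|\big)\le|S_\rho\delta|.
\end{align*}
Let $\tau$ be the first time that the continuous process $|S_t|+1/\gamma(G^x_t)$ exceeds a high level, and let $r=1$. Then $a$ is bounded, so (\ref{competitor}) holds.

\medskip\noindent Assume (A.5). Now $\Phi$ is block diagonal. Take $\xi'=\xi$, so that $x'_t-x_t=\Phi^x_t(\Phi^x_\rho)^{-1}\delta^x$ for $t\ge\rho$. The costs are Lipschitz, (\ref{yest}) applies with $w=\delta^y$, and $|\delta^y|\le|\Phi^y_\rho||(\Phi^y_\rho)^{-1}\delta^y|$. Together these give $\E(D^+|\F_\rho)\le\Gamma_\rho|\Phi_\rho^{-1}\delta|$. The process $\Gamma$ is of class (D) by (\ref{moment}) and because $\E\sup_t|\Phi^y_t|<\infty$. If $\tau$ is the first time that $\Gamma_t+|\Phi_t^{-1}|$ exceeds a high level $c$, then $\sup_{t\le\tau}|S_t|\le c(c+\Gamma_\tau)$, which is integrable.
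\eop

\section{A relaxed maximum principle}\label{necessary}
In Sections \ref{prelim} and \ref{varsec} we assume only (A.1)--(A.2) and that the optimal pair has a gauge $S$.

\subsection{Preliminary results}\label{prelim}
\begin{lem}\label{local}
There are stopping times $\tau_1\le\tau_2\le\cdots$ with $\P(\tau_n=T)\to1$ such that, for each $n$, the following hold with a compact set $Q\subset\cO$ and constants $r,c>0$ depending on $n$.
\begin{itemize}
\item[$(i)$] For $t\le\tau_n$, the closed ball of radius $r$ about $z_t$ lies in $Q$.
\item[$(ii)$] For $t\le\tau_n$, $|\Phi_t|+|\Phi_t^{-1}|+|G_t|+|k_t|+|\xi_t|+\int_0^t\Lambda^Q_s\d s\le c$.
\item[$(iii)$] On $\{\tau_n=T\}$, $\sup_Q|g_z|\le c$.
\item[$(iv)$] $\E\sup_{t\le\tau_n}|S_t|<\infty$, and the second paragraph of Definition \ref{gauge} holds for $\tau_n$ and $r$.
\end{itemize}
\end{lem}
\noindent\textbf{Proof.}
Each property passes to smaller stopping times. We show that each can be achieved by a stopping time that equals $T$ with probability as close to one as we wish.

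For $(iv)$ this is the definition of a gauge. For $(i)$, stop when $z$ leaves a large compact set $Q'\subset\cO$. By left continuity $z$ is in $Q'$ up to and including that time. Decrease $r$ if necessary and let $Q$ be the closed $r$-neighbourhood of $Q'$. For $(ii)$, stop when the left continuous process in question exceeds a high level.

For $(iii)$, let $E=\{\sup_Q|g_z|>c\}\in\F_{T-}$, and stop when the martingale $\P(E|\F_t)$ first exceeds $1/2$. It tends to $\I_E$ as $t\uparrow T$, so on $E$ we stop before $T$. By the maximal inequality we stop before $T$ with probability at most $2\P(E)$, which is small for large $c$.

Taking minima, we get stopping times $\tau'_l$ with all four properties and $\P(\tau'_l<T)\le2^{-l}$. Put $\tau_n=\inf_{l\ge n}\tau'_l$.
\eop

\medskip\noindent Fix a dense sequence $(u_i)$ in $U$. A \emph{variation} is a pair $(\alpha,\eta)$, where $\eta$ is a singular control and $\alpha=(\alpha^i)$ is a sequence of nonnegative progressively measurable processes, all but finitely many of them zero, with $\sum_i\alpha^i\le1$. For $f=b,\sigma^j,h$ write
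\begin{align*}
\Delta_if_t=f(t,z_t,u_i)-f(t,z_t,\mu_t),\qquad\Delta f_t=\sum_i\alpha^i_t\Delta_if_t.
\end{align*}
To a variation we attach the processes
\begin{align*}
W_t&=\int_0^t\Phi_s^{-1}\Big[\Big(\Delta b_s-\sum_j\sigma^j_z(s)\Delta\sigma^j_s\Big)\d s+\sum_j\Delta\sigma^j_s\d B^j_s+G_s\d(\eta-\xi)_s\Big],\\
Y_t&=\Phi_tW_t,\qquad I_t=\int_0^t\big(h_z(s)\cdot Y_s+\Delta h_s\big)\d s+\int_0^tk_s\cdot\d(\eta-\xi)_s.
\end{align*}
They are affine in $(\alpha,\eta)$. By It\^o's formula, $Y$ solves the linearized equation
\begin{align}\label{lin}
\d Y=(b_zY+\Delta b)\d t+\sum_j(\sigma^j_zY+\Delta\sigma^j)\d B^j+G\,\d(\eta-\xi),\qquad Y_0=0.
\end{align}
Let $\V_n$ be the convex set of variations for which $\eta$ and $W$ are bounded by a constant on $[0,\tau_n]$. For these, $Y$ and $I$ are bounded on $[0,\tau_n]$ as well.

\begin{lem}\label{expansion}
Let $\tau=\tau_n$, $(\alpha,\eta)\in\V_n$ and $\xi^\theta=\xi+\theta(\eta-\xi)$. For small $\theta>0$ there are a relaxed control $\mu^\theta$, which is strict in the strict case, and a stopping time $\rho_\theta\le\tau$ with the following properties. The state equation for $(\mu^\theta,\xi^\theta)$ has a solution $z^\theta=z+\theta(Y+R^\theta)$ on $[0,\rho_\theta]$ with $|R^\theta|\le1$. The random variable
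\begin{align*}
c^\theta=\int_0^{\rho_\theta}\big(h(t,z^\theta_t,\mu^\theta_t)-h(t,z_t,\mu_t)\big)\d t+\int_0^{\rho_\theta}k_t\cdot\d(\xi^\theta-\xi)_t
\end{align*}
is bounded. Finally, as $\theta\to0$,
\begin{align*}
\E\sup_{t\le\rho_\theta}|R^\theta_t|\to0,\qquad\P(\rho_\theta<\tau)\to0,\qquad\E|\theta^{-1}c^\theta-I_\tau|\to0.
\end{align*}
\end{lem}
\noindent\textbf{Proof.}
Write $\Lambda=\Lambda^Q$. We take $\mu^\theta=\mu+\sum_i\alpha^{\theta,i}(\delta_{u_i}-\mu)$, where $\alpha^{\theta,i}\ge0$, $\bar\alpha^\theta:=\sum_i\alpha^{\theta,i}\le1$, and
\begin{align}\label{osc}
\E\sup_{t\le\tau}\left|\int_0^t\big(\theta^{-1}\alpha^{\theta,i}_s-\alpha^i_s\big)f_s\d s\right|\le\theta\quad\text{for }f=\Phi^{-1}\Delta_ib,\ \Delta_ih,\ \Lambda.
\end{align}
Outside the strict case, put $\alpha^{\theta,i}=\theta\alpha^i$. In the strict case we use a diffuse perturbation (cf.\ \cite{LY}). Let $\alpha^{\theta,i}_t$ be the indicator of
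\begin{align*}
\theta\sum_{l<i}\alpha^l_t\le\langle\nu t\rangle<\theta\sum_{l\le i}\alpha^l_t,
\end{align*}
where $\langle\cdot\rangle$ is the fractional part. Then $\mu^\theta$ is strict. For $f\in L^1[0,T]$ and measurable $a:[0,T]\to[0,1]$ we have $\int_0^tf_s\I_{\{\langle\nu s\rangle<a_s\}}\d s\to\int_0^tf_sa_s\d s$ as $\nu\to\infty$. For simple $a$ this is the Riemann--Lebesgue lemma for periodic functions. The general case follows by taking $f\ge0$ and approximating $a$ uniformly from both sides. The convergence is uniform in $t$ by equicontinuity. By bounded convergence, (\ref{osc}) holds for a large enough $\nu=\nu(\theta)$. In both cases (\ref{osc}) implies
\begin{align}\label{smallset}
\E\int_0^\tau\bar\alpha^\theta_t\Lambda_t\d t\to0.
\end{align}

\medskip\noindent Choose $K_0$ with $1+|Y|\le K_0$ on $[0,\tau]$, and let $\theta K_0\le r$. Insert $z+\theta(Y+R)$ in the state equation and use (\ref{lin}). The singular terms cancel. What remains is an It\^o equation for $R$, with $R_0=0$ and with drift and diffusion coefficients
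\begin{align*}
\theta^{-1}\big[f(t,z_t+\theta(Y_t+R),\mu^\theta_t)-f(t,z_t,\mu_t)\big]-f_z(t)Y_t-\Delta f_t,\qquad f=b,\sigma^j.
\end{align*}
Replace $R$ in these coefficients by its projection on the closed unit ball, and set them to zero after $\tau$. They are then bounded and Lipschitz in $R$, with constants that are multiples of $\Lambda_t$ for the drift and of $\Lambda_t^{1/2}$ for the diffusion. Such an equation has a unique continuous solution $R^\theta$ \cite[Theorem 3.1.1]{PR}. Put $\rho_\theta=\tau\wedge\inf\{t:|R^\theta_t|\ge1\}$. Up to this time the projection has no effect.

For $t\le\rho_\theta$ and $f=b,\sigma^j,h$, the mean value theorem gives
\begin{equation}\label{taylor}
\begin{aligned}
\frac{f(t,z^\theta_t,\mu^\theta_t)-f(t,z_t,\mu_t)}{\theta}={}&f_z(t)(Y_t+R^\theta_t)+\Delta f_t+\epsilon^f_t+o^f_t,\\
o^f_t={}&\sum_i\big(\theta^{-1}\alpha^{\theta,i}_t-\alpha^i_t\big)\Delta_if_t,
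\end{aligned}
\end{equation}
where
\begin{align*}
|\epsilon^f_t|\le K_0\sup_{|w|\le\theta K_0,\,u\in U}|f_z(t,z_t+w,u)-f_z(t,z_t,u)|+2K_0\bar\alpha^\theta_t\sup_{u\in U}|f_z(t,z_t,u)|.
\end{align*}
The first supremum tends to zero by uniform continuity on $Q\times U$. Dominated convergence and (\ref{smallset}) yield
\begin{align}\label{epsto0}
\E\int_0^{\rho_\theta}\Big(|\epsilon^b_t|+\sum_j|\epsilon^{\sigma^j}_t|^2+|\epsilon^h_t|\Big)\d t\to0.
\end{align}
Note that $o^{\sigma^j}=0$, because either $\alpha^{\theta,i}=\theta\alpha^i$ or $\Delta_i\sigma^j=0$. Variation of constants therefore gives, on $[0,\rho_\theta]$,
\begin{align*}
R^\theta_t=\Phi_t\int_0^t\Phi_s^{-1}\Big[\Big(\epsilon^b_s+o^b_s-\sum_j\sigma^j_z(s)\epsilon^{\sigma^j}_s\Big)\d s+\sum_j\epsilon^{\sigma^j}_s\d B^j_s\Big].
\end{align*}
By Lemma \ref{local}$(ii)$, (\ref{osc}), (\ref{epsto0}) and the Cauchy--Schwarz and Doob inequalities, $\E\sup_{t\le\rho_\theta}|R^\theta_t|\to0$. Since $|R^\theta_{\rho_\theta}|=1$ on $\{\rho_\theta<\tau\}$, the probability of this event tends to zero.

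The variable $c^\theta$ is bounded by Lemma \ref{local}$(i)$--$(ii)$ and the bound on $\eta$. By (\ref{taylor}),
\begin{align*}
\theta^{-1}c^\theta=I_{\rho_\theta}+\int_0^{\rho_\theta}\big(h_z(t)\cdot R^\theta_t+\epsilon^h_t+o^h_t\big)\d t,
\end{align*}
and this tends to $I_\tau$ in $L^1$.
\eop

\begin{lem}\label{varineq}
For $\tau=\tau_n$ and every variation in $\V_n$,
\begin{align*}
\E\Big(I_\tau+\I_{\{\tau=T\}}\,g_z(z_T)\cdot Y_T+\I_{\{\tau<T\}}|S_\tau Y_\tau|\Big)\ge0.
\end{align*}
\end{lem}
\noindent\textbf{Proof.}
Put $\rho=\rho_\theta$ and $\delta=(z^\theta_\rho-z_\rho)\I_{\{\rho<T\}}$. Then $|\delta|\le r$, and Lemma \ref{local}$(iv)$ provides $\xi'$ and $D$. Use the control $(\mu^\theta,\d\xi^\theta)$ on $[0,\rho)$ and $(\mu,\d\xi')$ on $[\rho,T)$. It satisfies (\ref{competitor}), and it is strict in the strict case. Its pathwise cost is
\begin{align*}
C_0(\mu,\xi,z)+c^\theta+\I_{\{\rho=T\}}\big(g(z^\theta_T)-g(z_T)\big)+D.
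\end{align*}
The third term is at most $cK_0\theta$ in absolute value, by Lemma \ref{local}$(iii)$. Hence the control is admissible, and optimality gives
\begin{align*}
0\le\E\left(\frac{c^\theta}{\theta}+\I_{\{\rho=T\}}\frac{g(z^\theta_T)-g(z_T)}{\theta}+\I_{\{\rho<T\}}\big|S_\rho(Y_\rho+R^\theta_\rho)\big|\right).
\end{align*}
By Lemma \ref{expansion}, the first term converges in $L^1$, and the other two converge in probability, to the corresponding terms in the statement. The last two are dominated by $cK_0$ and $K_0\sup_{t\le\tau}|S_t|$, so we may pass to the limit.
\eop

\subsection{Variational inequalities and adjoint equations}\label{varsec}
With the sign convention of \cite{A}, the Hamiltonian is
\begin{align*}
H(t,z,q,p,P)=-p\cdot b(t,z,q)-\sum_jP^j\cdot\sigma^j(t,z,q)-h(t,z,q),\qquad q\in\mathcal P(U).
\end{align*}
The adjoint equation is
\begin{align}\label{adjoint}
\left\{\begin{aligned}
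\d p_t&=-\Big(b_z(t)^\top p_t+\sum_j\sigma^j_z(t)^\top P^j_t+h_z(t)\Big)\d t+\sum_jP^j_t\d B^j_t+\d L_t,\\
p_T&=g_z(z_T).
\end{aligned}\right.
\end{align}
A \emph{solution} is a triple $(p,P,L)$ in which $p$ is adapted and c\`adl\`ag, $P$ is progressively measurable with $\int_0^T|P_t|^2\d t<\infty$ a.s., and $L$ is a local martingale with $L_0=0$ and $[L,B^j]=0$ for all $j$. In the filtration generated by $B$ we have $L=0$.

\medskip\noindent For an adapted c\`adl\`ag process $p$ put
\begin{align}\label{M}
M_t=\Phi_t^\top p_t+A_t,\qquad A_t=\int_0^t\Phi_s^\top h_z(s)\d s.
\end{align}
Suppose that $M$ is a local martingale. The Kunita--Watanabe decomposition of its continuous part gives $M=M_0+\sum_j\int Z^j\d B^j+M^\perp$ with $[M^\perp,B^j]=0$. The matrix $\Psi=(\Phi^\top)^{-1}$ satisfies
\begin{align*}
\d\Psi=\Big(-b_z^\top+\sum_j(\sigma^{j\top}_z)^2\Big)\Psi\,\d t-\sum_j\sigma^{j\top}_z\Psi\,\d B^j.
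\end{align*}
It\^o's formula for $p=\Psi(M-A)$ then yields the first line of (\ref{adjoint}), with
\begin{align}\label{P}
P^j=\Psi Z^j-\sigma_z^{j\top}p,\qquad\d L=\Psi\,\d M^\perp.
\end{align}

\begin{definition}
An adapted c\`adl\`ag process $p$ on $[0,\tau_n]$ is a \emph{multiplier of order $n$} if $M$, stopped at $\tau_n$, is a martingale, $p_T=g_z(z_T)$ on $\{\tau_n=T\}$, and
\begin{align}\label{integral}
\E\big(I_{\tau_n}+p_{\tau_n}\cdot Y_{\tau_n}\big)\ge0\quad\text{for every variation in }\V_n.
\end{align}
\end{definition}

\begin{theo}\label{stopped}
(The stopped maximum principle in integral form)\\
Assume \textnormal{(A.1)--(A.2)}, and let the optimal pair have a gauge $S$. For every $n$ there is a multiplier $p^n$ of order $n$ such that
\begin{align}\label{end}
|p^n_{\tau_n}\cdot w|\le|S_{\tau_n}w|\quad\text{for all }w\in\R^N,\text{ on }\{\tau_n<T\}.
\end{align}
\end{theo}
\noindent\textbf{Proof.}
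We use the following case of Fan's minimax theorem \cite{Fa}. Let $\mathcal B$ be a compact convex subset of a Hausdorff topological vector space and $\V$ a convex set. If $f:\V\times\mathcal B\to\R$ is affine in each variable and continuous in the second, then $\max_{\mathcal B}\inf_{\V}f=\inf_{\V}\max_{\mathcal B}f$.

Put $\tau=\tau_n$, and let $\mathcal B$ be the unit ball of $L^\infty(\F_\tau;\R^N)$ with the weak$^*$ topology. For $\zeta\in\mathcal B$ and $(\alpha,\eta)\in\V_n$ define
\begin{align*}
\pi(\zeta)=\I_{\{\tau=T\}}g_z(z_T)+\I_{\{\tau<T\}}S_\tau^\top\zeta,\qquad f\big((\alpha,\eta),\zeta\big)=\E\big(I_\tau+\pi(\zeta)\cdot Y_\tau\big).
\end{align*}
The function $f$ is continuous in $\zeta$ because $S_\tau Y_\tau$ is integrable. Its maximum over $\zeta$ is the expectation in Lemma \ref{varineq}, which is nonnegative. Hence a single $\zeta$ makes $f$ nonnegative on all of $\V_n$. Put $M^n_t=\E(\Phi_\tau^\top\pi(\zeta)+A_\tau|\F_t)$ and $p^n=\Psi(M^n-A)$ on $[0,\tau]$. Then $p^n_\tau=\pi(\zeta)$, and all assertions follow.
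\eop

\begin{lem}\label{pointwise}
Let $p$ be a multiplier of order $n$, and define $P$ by \textnormal{(\ref{P})}. Put $H_t(q)=H(t,z_t,q,p_t,P_t)$ and $\ell_t=k_t+G_t^\top p_t$. Then almost surely, on $[0,\tau_n)$:
\begin{itemize}
\item[$(i)$] $H_t(\mu_t)=\max_{q\in\mathcal P(U)}H_t(q)$ for a.e.\ $t$;
\item[$(ii)$] $\ell^i_t\ge0$ for all $t$ and $i$;
\item[$(iii)$] the measures $\I_{\{\ell^i_t>0\}}\d\xi^i_t$ vanish.
\end{itemize}
\end{lem}
\noindent\textbf{Proof.}
Write $\tau=\tau_n$. For a c\`adl\`ag semimartingale $X$ and an adapted left continuous process $V$ of finite variation, integration by parts reads
\begin{align}\label{parts}
X_t\cdot V_t=X_0\cdot V_0+\int_{(0,t]}V_s\cdot\d X_s+\int_{[0,t)}X_s\cdot\d V_s.
\end{align}
Take a variation in $\V_n$ and expand $p\cdot Y=(M-A)\cdot W$. We use (\ref{parts}) for the $\d(\eta-\xi)$-integral in $W$, and It\^o's formula for the rest. By (\ref{P}), the covariation term is
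\begin{align*}
\sum_jZ^j\cdot\Phi^{-1}\Delta\sigma^j\,\d t=\sum_j(P^j+\sigma_z^{j\top}p)\cdot\Delta\sigma^j\,\d t.
\end{align*}
Also $W\cdot\d A=h_z\cdot Y\,\d t$. We obtain $I+p\cdot Y=\widetilde M+F$ on $[0,\tau]$, where
\begin{align*}
\widetilde M_t&=\int_{(0,t]}W_s\cdot\d M_s+\sum_j\int_0^tp_s\cdot\Delta\sigma^j_s\,\d B^j_s,\\
F_t&=\int_0^t\sum_i\alpha^i_s\big(H_s(\mu_s)-H_s(\delta_{u_i})\big)\d s+\int_0^t\ell_s\cdot\d(\eta-\xi)_s.
\end{align*}

\medskip\noindent We claim that $F_\tau=0$ whenever $F$ is nonincreasing on $[0,\tau]$. In that case the local martingale $\widetilde M$ satisfies $\widetilde M\ge I+p\cdot Y\ge-K(1+|M|)$ on $[0,\tau]$. The lower bound is of class (D), so Fatou's lemma gives $\E\widetilde M_\tau\le0$. By (\ref{integral}), $\E F_\tau\ge0$, and the claim follows.

For $(i)$, fix $i$. Let $\eta=\xi$, let $\alpha^i_t$ be the indicator of $\{t<\tau,\ H_t(\delta_{u_i})>H_t(\mu_t)\}$, and let the other components of $\alpha$ vanish. Then $W$ is continuous. Setting $\alpha^i$ to zero after $|W|$ first reaches a given level produces a variation in $\V_n$, to which the claim applies. Letting the level tend to infinity, we get $H_t(\delta_{u_i})\le H_t(\mu_t)$ a.e.\ on $[0,\tau)$. Since $(u_i)$ is dense and $H_t(\delta_u)$ is continuous in $u$, $(i)$ follows.

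For $(ii)$, fix $i$ and a rational $t\in[0,T)$. Let $\alpha=0$, and obtain $\eta$ from $\xi$ by adding $\I_{\{t<\tau,\,\ell^i_t<0\}}\I_{(t,T]}$ to the $i$th component. The claim gives $\ell^i_t\ge0$ on $\{t<\tau\}$, and right continuity extends this to all $t<\tau$.

For $(iii)$, apply the claim with $\alpha=0$ and $\d\eta^i_t=(1-\I_{\{t<\tau,\,\ell^i_t>0\}})\d\xi^i_t$. The last two variations belong to $\V_n$ by Lemma \ref{local}$(ii)$.
\eop

\begin{lem}\label{limit}
Let $p^n$ be as in Theorem \ref{stopped}. If $(p^n_{\tau_l})_{n\ge l}$ is uniformly integrable for every $l$, then there is a process $p$ on $[0,T]$ that is a multiplier of every order. Along a subsequence, $p^n_{\tau_l}\to p_{\tau_l}$ weakly in $L^1$ for every $l$. The hypothesis holds if, with $K$ independent of $n$,
\begin{align}\label{apriori}
|p^n_t|\le K|S_t|\quad\text{for all }t<\tau_n.
\end{align}
\end{lem}
\noindent\textbf{Proof.}
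We first show that $p^n$ is a multiplier of order $l$ for $l\le n$. Only (\ref{integral}) needs proof. Modify a variation in $\V_l$ by putting $\alpha=0$ and $\d\eta=\d\xi$ on $[\tau_l,T)$. Then $W$ is constant from $\tau_l$ on, the variation lies in $\V_n$, and $I_{\tau_n}=I_{\tau_l}+(A_{\tau_n}-A_{\tau_l})\cdot W_{\tau_l}$. By optional sampling,
\begin{align*}
0\le\E\big(I_{\tau_n}+(M^n_{\tau_n}-A_{\tau_n})\cdot W_{\tau_l}\big)=\E\big(I_{\tau_l}+(M^n_{\tau_l}-A_{\tau_l})\cdot W_{\tau_l}\big),
\end{align*}
as required.

By the Dunford--Pettis theorem and a diagonal argument, along a subsequence $M^n_{\tau_l}$ converges weakly in $L^1(\F_{\tau_l})$ to some $m_l$, for every $l$. The limits satisfy $\E(m_{l+1}|\F_{\tau_l})=m_l$. Almost surely $\tau_l=T$ for large $l$, so $M_{t\wedge\tau_l}=\E(m_l|\F_t)$ defines a c\`adl\`ag local martingale on $[0,T]$. Put $p=\Psi(M-A)$. The terminal condition on $\{\tau_l=T\}$ passes to the weak limit. So does (\ref{integral}), because $W_{\tau_l}$ is bounded.

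Finally, (\ref{apriori}) implies $|p^n_{\tau_l}|\le(K+1)|S_{\tau_l}|+c$ for $n\ge l$, with $c$ depending only on $l$. Indeed, use (\ref{apriori}) on $\{\tau_l<\tau_n\}$, (\ref{end}) on $\{\tau_l=\tau_n<T\}$, and Lemma \ref{local}$(iii)$ on $\{\tau_l=T\}$. This bound is integrable.
\eop

\subsection{Necessary optimality conditions}
\begin{theo}\label{main}
(The relaxed maximum principle)\\
Let $(\mu,\xi)$ be optimal in the sense of Definition \ref{optimal}. Assume \textnormal{(A.1)--(A.3)} and either \textnormal{(A.4)} or \textnormal{(A.5)}. Then \textnormal{(\ref{adjoint})} has a solution $(p,P,L)$ such that, almost surely,
\begin{align}
&H(t,z_t,\mu_t,p_t,P_t)=\max_{q\in\mathcal P(U)}H(t,z_t,q,p_t,P_t)\quad\text{for a.e.\ }t,\label{max1}\\
&(k_t+G_t^\top p_t)^i\ge0\quad\text{for all }t\in[0,T)\text{ and all }i,\label{max2}\\
&\sum_{i=1}^m\int_0^T\I_{\{(k_t+G_t^\top p_t)^i>0\}}\d\xi^i_t=0.\label{max3}
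\end{align}
Under \textnormal{(A.5)} one can take
\begin{align}\label{classical}
p_t=(\Phi_t^\top)^{-1}\E\left(\Phi_T^\top g_z(z_T)+\int_t^T\Phi_s^\top h_z(s)\d s\,\Big|\,\F_t\right).
\end{align}
\end{theo}
\noindent\textbf{Proof.}
Take the gauge from Theorem \ref{gaugeexists} and the multipliers $p^n$ from Theorem \ref{stopped}. It suffices to check the hypothesis of Lemma \ref{limit}. The process $p$ from that lemma solves (\ref{adjoint}) by (\ref{P}). Lemma \ref{pointwise} then gives (\ref{max1})--(\ref{max3}), because $\tau_n=T$ for large $n$.

\medskip\noindent Assume (A.4), and write $p^n=(p^{n,x},p^{n,y})$. The constants below do not depend on $n$. By (\ref{end}), (\ref{S1}) and the bound on $g_y$, we have $|p^{n,y}_{\tau_n}|\le K$. By (A.3) the upper right block of $\Phi$ vanishes. The $y$-part of the martingale $M^n$ is therefore $\Phi^{y\top}p^{n,y}+\int\Phi^{y\top}h_y\,\d s$. On $\{t<\tau_n\}$ this gives
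\begin{align*}
p^{n,y}_t=\E\left(\big(\Phi^y_{\tau_n}(\Phi^y_t)^{-1}\big)^\top p^{n,y}_{\tau_n}+\int_t^{\tau_n}\big(\Phi^y_s(\Phi^y_t)^{-1}\big)^\top h_y(s)\d s\,\Big|\,\F_t\right).
\end{align*}
The linear equation for $\Phi^y$ has bounded coefficients, so
\begin{align*}
\E\Big(\sup_{s\ge t}|\Phi^y_s(\Phi^y_t)^{-1}|\,\Big|\,\F_t\Big)\le K.
\end{align*}
Hence $|p^{n,y}_t|\le K$ for all $t<\tau_n$. The $x$-part is controlled by the sign condition. By the definition of $\gamma$ and Lemma \ref{pointwise}$(ii)$, for $t<\tau_n$,
\begin{align*}
\gamma(G^x_t)|p^{n,x}_t|\le\max_i\big(-G^{x\top}_tp^{n,x}_t\big)^i\le\max_i\big(k_t+G^{y\top}_tp^{n,y}_t\big)^i\le|k_t|+K|G_t|.
\end{align*}
Thus $|p^{n,x}_t|\le K\beta_t$, and (\ref{apriori}) holds.

\medskip\noindent Assume (A.5). The random variable $\Xi=\Phi_T^\top g_z(z_T)+A_T$ is integrable. By (\ref{end}) and (\ref{S2}), $|\Phi_{\tau_n}^\top p^n_{\tau_n}|\le\Gamma_{\tau_n}$ on $\{\tau_n<T\}$. Therefore
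\begin{align*}
|M^n_{\tau_n}-\Xi|\le\I_{\{\tau_n<T\}}\left(\Gamma_{\tau_n}+K|\Phi_T|+K\int_0^T|\Phi_s|\d s\right).
\end{align*}
This tends to zero in $L^1$, because $\Gamma$ is of class (D). Hence $M^n_{\tau_l}\to\E(\Xi|\F_{\tau_l})$ in $L^1$ for every $l$. This proves both the uniform integrability and (\ref{classical}).
\eop

\begin{remark}\label{compare}
In \cite{A}, $n_1=n_2=1$, $b^x=\upsilon_t(u)+\phi_t(u)x$ and $\sigma^x=\chi_t(u)+\psi_t(u)x$. Then $\Phi^x_t$ is the product of $\exp\int_0^t\phi_s(\mu_s)\d s$ and the stochastic exponential of $\int\psi_s(\mu_s)\d B_s$. There $\psi$ is bounded, and the exponential moment assumption is used in the form
\begin{align*}
\E\sup_{t\le T}\exp\Big(\kappa\int_0^t\phi_s(\mu_s)\d s\Big)<\infty\quad\text{for all }\kappa\in\R
\end{align*}
(see the proof of Lemma 4.1 in \cite{A}, and Remark \ref{literal} below). This implies (\ref{moment}). The process (\ref{classical}) is the adjoint process of \cite{A}, and in the Brownian filtration (\ref{max2}) extends to $t=T$ by continuity. So Theorem 4.2 of \cite{A} is a special case. Condition (\ref{moment}) puts no restriction on $\upsilon$ and $\chi$. If $\phi$ is bounded above, it holds for every $\psi$, since a positive local martingale is a supermartingale.
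\end{remark}

\subsection{Sharpness of the assumptions}
In this subsection $d=1$, $n_2=0$, $\cO=\R^N$, and the filtration is generated by $B$. The choice $T=5$ in the next theorem is only a normalization.

\begin{theo}\label{sharp}
Let $G$ be a constant matrix with $G\R^m_+\ne\R^N$, and fix a law on $[1,\infty)$ with infinite mean. There is a problem with this $G$ and $T=5$ that satisfies \textnormal{(A.1)--(A.3)} and has the following properties.
\begin{itemize}
\item[$(i)$] The drift is affine in $x$, and $\sigma$, $g$ and $k$ vanish. The function $h$ and each of its $x$-derivatives are bounded.
\item[$(ii)$] $\Phi_t=\varphi_t\,\mathrm{Id}$, where $\max_t\varphi_t$ has the given law.
\item[$(iii)$] Some pair minimizes $J$ over all controls, and for this pair \textnormal{(\ref{max1})} fails for every choice of the processes $p$ and $P$.
\end{itemize}
\end{theo}
\noindent\textbf{Proof.}
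The closed convex cone $G\R^m_+$ lies in a half-space, so there is a unit vector $e$ with $G^\top e\ge0$. Let $\zeta$ be a function of $B_2-B_1$ with the given law, and put $V(s)=\E\arctan(\zeta s)$ for $s\ge0$. The function $V$ is continuous and concave, and $V(0)=0$. By Fatou's lemma, $V(s)/s\to\infty$ as $s\downarrow0$.

Let $a\ge0$ be a continuous function on $\R$ with support in $[0,1]$ and integral one. Take $U=[0,1]$, $x_0=0$ and
\begin{align*}
b(t,x,u)&=a(t)ue+\phi_tx,\qquad\phi_t=\big(a(t-2)-a(t-4)\big)\log\zeta,\\
h(t,x,u)&=a(t-3)\arctan(e\cdot x)-a(t)V(u).
\end{align*}
Then $(i)$ holds. So does $(ii)$, since $\varphi_t=\exp\int_0^t\phi_s\d s$ attains its maximum $\zeta$ on $[3,4]$.

For an arbitrary control put $X=\int_0^1\int_Ua(t)u\,\mu_t(\d u)\d t$. This variable is $\F_1$-measurable, hence independent of $\zeta$. Since $G^\top e\ge0$, we have $e\cdot x_t\ge\zeta X$ on $[3,4]$. By Jensen's inequality,
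\begin{align*}
J(\mu,\xi)\ge\E\arctan(\zeta X)-\E V(X)=0.
\end{align*}
Equality holds for $\mu=\delta_0$ and $\xi=0$. For this pair and any $p,P$,
\begin{align*}
H(t,0,\delta_u,p_t,P_t)-H(t,0,\delta_0,p_t,P_t)=a(t)\big(V(u)-u\,p_t\cdot e\big).
\end{align*}
Whenever $a(t)>0$, this is positive for small $u>0$.
\eop

\medskip\noindent Thus, for a constant matrix $G$, the maximum principle holds for all data on $\R^N$ satisfying (A.1)--(A.2) if and only if $G\R^m_+=\R^N$. Moreover, the first moment in (\ref{moment}) cannot be replaced by all moments of order less than one, or by a weak $L^1$ bound.

\begin{remark}\label{literal}
In this example $\int_0^T\phi_t\d t=0$. Exponential moments of the integral over $[0,T]$ alone are therefore not enough for the maximum principle. This is why assumption (A.3) of \cite{A} has to be read as in Remark \ref{compare}.
\end{remark}

\noindent Under (A.4), formula (\ref{classical}) may be well defined and still give the wrong solution of the adjoint equation.

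\begin{example}\label{bessel}
Let $\d\Phi_t=\Phi_t^2\d B_t$ with $\Phi_0=1$. This is the reciprocal of a three-dimensional Bessel process, a positive local martingale with $\E\Phi_T<1$ \cite{RY}. The continuous process $\pi_t=1-\E(\Phi_T|\F_t)/\Phi_t$ takes values in $[0,1]$, with $\pi_0>0$ and $\pi_T=0$. Let $U=[-1,1]$, write $\bar u_t$ for the mean of $\mu_t$, and consider
\begin{align*}
\d x_t&=\bar u_t\d t+\Phi_tx_t\d B_t+\d\xi^1_t-\d\xi^2_t,\qquad x_0=0,\\
J&=\E\left(\int_0^T\big(\Phi_t^2x_t^2-\pi_t\bar u_t\big)\d t+\xi^1_T+\xi^2_T\right).
\end{align*}
Assumptions (A.1)--(A.4) hold, and $\Phi$ is the fundamental solution. The process $\pi\Phi$ is a local martingale, and $\d(x/\Phi)=\Phi^{-1}(\bar u\,\d t+\d\xi^1-\d\xi^2)$. By (\ref{parts}), $\pi x-\int\pi(\bar u\,\d t+\d\xi^1-\d\xi^2)$ is a local martingale. For an admissible control it is a martingale, because $\xi_T$ and $\int_0^T\Phi^2x^2\d t$ are integrable, and hence so is $\sup_t|x_t|$. It follows that
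\begin{align*}
J=\E\left(\int_0^T\Phi_t^2x_t^2\d t+\int_0^T(1+\pi_t)\d\xi^1_t+\int_0^T(1-\pi_t)\d\xi^2_t\right)\ge0.
\end{align*}
So $\mu=\delta_0$, $\xi=0$ is optimal, with $x=0$. Formula (\ref{classical}) gives $p=0$. But the Hamiltonian at $\delta_u$ equals $(\pi_t-p_t)u$, so (\ref{max1}) forces $p=\pi$.
\end{example}

\section{A financial application}\label{finance}
Consider the market (\ref{market}) with $0\le K_1,K_2<1$. An action is a pair $(u,c)$, consisting of a time to maturity and a consumption rate, in the product of a compact set and a compact interval. The coefficients are progressively measurable, $v_t(u)$ is continuous in $u$, and
\begin{align}\label{marketint}
\int_0^T\Big(|r^0_t|+|\lambda_t|+\Theta_t^2+\vartheta_t^2+\sup_uv_t(u)^2\Big)\d t<\infty\quad\text{a.s.}
\end{align}
The costs $h,g$ are as in (A.1)--(A.2), $k=0$, and
\begin{align*}
G=\begin{pmatrix}1-K_1&-1\\-1&1-K_2\end{pmatrix}.
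\end{align*}
We relax both components of the action. If $h$ is convex in $c$ and does not depend on $u$, then by Jensen's inequality nothing is lost in using only controls $q_t\otimes\delta_{c_t}$, as in \cite{A}.

\medskip\noindent Let $P^x$ be the integrand of $p^x$ with respect to $B^x$. Condition (\ref{max1}) says that $\mu_t$ is carried by the maximizers of
\begin{align}\label{fin1}
(u,c)\mapsto x_tv_t(u)\big(p^x_t\Theta_t-P^x_t\big)+p^x_tx_tc-h(t,z_t,u,c).
\end{align}
Conditions (\ref{max2}) and (\ref{max3}) say that, for $t<T$,
\begin{align}\label{fin2}
(1-K_1)p^x_t\ge p^y_t,\qquad(1-K_2)p^y_t\ge p^x_t,
\end{align}
and that $\xi^x$ and $\xi^y$ grow only when the first and the second inequality, respectively, is an equality.

\medskip\noindent The row $G^x=(1-K_1,-1)$ has entries of both signs, so (A.4) holds. Suppose that $\cO=\R^2$ and that $\lambda,\vartheta,h_y,g_y$ are bounded. Then Theorem \ref{main} gives (\ref{fin1})--(\ref{fin2}) for every short rate, market price of risk and bond volatility satisfying (\ref{marketint}).

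\subsection{Investment and consumption under a solvency constraint}
Logarithmic and power utilities have unbounded derivatives and require a solvency constraint. They can be handled by a gauge that comes from rescaling the portfolio. Let $K_1+K_2>0$, so that $G$ is invertible, and put $e(z)=-G^{-1}z$. The set of strictly solvent positions is
\begin{align*}
\cO=\{x+(1-K_1)y>0,\ (1-K_2)x+y>0\}=\{e_1(z)>0,\ e_2(z)>0\}.
\end{align*}
We assume that the costs have bounded elasticity on $\cO$:
\begin{align}\label{elastic}
|z\cdot h_z|\le K(1+|h|),\qquad|z\cdot g_z|\le K(1+|g|).
\end{align}
This holds for logarithms and powers of $x+y$. It involves neither convexity nor monotonicity.

\begin{theo}\label{solvent}
Consider the market above on the set $\cO$, with $K_1+K_2>0$, \textnormal{(\ref{marketint})} and \textnormal{(\ref{elastic})}. Let $(\mu,\xi)$ be optimal, so that in particular its state stays strictly solvent, and suppose that
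\begin{align*}
\Gamma=1+|g(z_T)|+\int_0^T|h|(t,z_t,\mu_t)\d t
\end{align*}
is integrable. Then \textnormal{(\ref{adjoint})} has a solution satisfying \textnormal{(\ref{max1})--(\ref{max3})}.
\end{theo}
\noindent\textbf{Proof.}
Put $\Gamma_t=\E(\Gamma|\F_t)$. We first show that, for large $K$,
\begin{align*}
S_t=K\Gamma_t\,\mathrm{diag}\big(e_1(z_t),e_2(z_t)\big)^{-1}G^{-1}
\end{align*}
is a gauge. Let $\tau$ be the first time that $\Gamma_t+|z_t|+1/\min_ie_i(z_t)$ exceeds a high level. Then $\sup_{t\le\tau}|S_t|$ is at most a multiple of $1+\Gamma_\tau$. Given $\rho$ and $\delta$, put
\begin{align*}
s=\min_i\frac{e_i(\delta)}{e_i(z_\rho)},\qquad a=e(\delta)-s\,e(z_\rho)\in\R^2_+.
\end{align*}
If $r$ is small, then $|s|\le1/2$, $z_\rho+\delta\in\cO$, and $a$ is bounded. Moreover $z_\rho+\delta+Ga=(1+s)z_\rho$. Let $\xi'=\xi$ on $[0,\rho]$, and $\xi'_t=\xi_\rho+a+(1+s)(\xi_t-\xi_\rho)$ for $t>\rho$. This control satisfies (\ref{competitor}), and by linearity $z'=(1+s)z$ on $(\rho,T]$. By (\ref{elastic}) and Gronwall's inequality along rays,
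\begin{align*}
|g((1+s)z)-g(z)|\le K|s|\big(1+|g(z)|\big),
\end{align*}
and the same holds for $h$. Hence $\E(D^+|\F_\rho)\le K|s|\Gamma_\rho\le|S_\rho\delta|$.

\medskip\noindent It remains to verify (\ref{apriori}) for the multipliers of Theorem \ref{stopped}. We have $z=\Phi W^0$, where $W^0_t=z_0+\int_0^t\Phi_s^{-1}G\,\d\xi_s$ is bounded on $[0,\tau_n]$. By (\ref{parts}), for $t\le\tau_n$,
\begin{align*}
p^n_t\cdot z_t+\int_0^th_z(s)\cdot z_s\,\d s=p^n_0\cdot z_0+\int_{(0,t]}W^0_s\cdot\d M^n_s+\int_0^tG^\top p^n_s\cdot\d\xi_s.
\end{align*}
The last integral vanishes by Lemma \ref{pointwise}. The left side, stopped at $\tau_n$, is thus a local martingale of class (D), hence a martingale. By (\ref{end}) and (\ref{elastic}), $|p^n_{\tau_n}\cdot z_{\tau_n}|\le K\Gamma_{\tau_n}$ and $\int_0^T|h_z(s)\cdot z_s|\d s\le K\Gamma$. Consequently $|p^n_t\cdot z_t|\le K\Gamma_t$ on $[0,\tau_n]$, with $K$ independent of $n$. For $t<\tau_n$ we have $G^\top p^n_t\ge0$, and so
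\begin{align*}
|G^\top p^n_t|\,\min_ie_i(z_t)\le G^\top p^n_t\cdot e(z_t)=-p^n_t\cdot z_t\le K\Gamma_t.
\end{align*}
This gives (\ref{apriori}). We conclude by Lemmas \ref{limit} and \ref{pointwise}, as in the proof of Theorem \ref{main}.
\eop

\begin{remark}
By (\ref{fin2}), at each $t<T$ either $p_t=0$, or both components of $p_t$ are negative and $p^y_t/p^x_t\in[1-K_1,(1-K_2)^{-1}]$. In the second case stock is sold only when this ratio is at the lower end of the interval, and bought only when it is at the upper end. For a concave utility of terminal wealth and an uncontrolled continuous price, Czichowsky, Schachermayer and Yang \cite[Proposition 3.3]{CSY} showed that strict solvency of the optimal portfolio yields a local martingale dual optimizer. Theorem \ref{solvent} gives the corresponding first order conditions in (\ref{market}), where the bond account is controlled and the utility need not be concave.
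\end{remark}

\end{document}
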